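# When Outliers Come in Batches: Exact FPT Approximation Thresholds for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Inamdar, Saurabh and Xue proved that outliers are free for $k$-Median: when $k$ and the number of outliers are parameters, the best approximation ratio is $1+2/e$ with or without them. We ask what happens when the points come in *batches* that must be kept or discarded whole, and many batches may be discarded. Assuming Gap-ETH, we determine the best ratio of a fixed-parameter tractable (FPT) algorithm in two regimes. If the optimum discards $m$ batches, the algorithm may discard $\lceil(1+\alpha)m\rceil$, and the only parameter is $k$, then the ratio is
$$\max_{0<s\le 1}\Big(1-\alpha\,\frac{1-s}{s}\Big)\big(1+2e^{-s}\big).$$
This equals $1+2/e$ precisely when $\alpha\ge 2/(e+2)$. If the batches have arbitrarily many colors and at most $\mu$ of each color may be discarded, then the ratio is $1+2e^{-1/(\mu+1)}$. Both ratios drop to $1+2/e$ when each batch is a single weighted point. In particular, we obtain the optimal ratio for Colorful $k$-Median in time $(k(\mu+1)/\epsilon)^{O(k)}n^{O(1)}$, whereas earlier algorithms were exponential in the total number of outliers. All results extend to $k$-Means.

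## 1 Introduction

In $k$-Median we are given clients $X$ and facilities $F$ in a metric space, and we seek a set $C\subseteq F$ of at most $k$ centers minimizing
$$\sum_{p\in X} d(p,C).$$
In $k$-Means the distances are squared. A few corrupted points can dominate either objective, so one often allows $m$ clients to be discarded as *outliers*.

Agrawal, Inamdar, Saurabh and Xue [1] gave a reduction that removes the outliers in time FPT in $k$ and $m$, and loses only $\epsilon$ in the ratio. The optimal FPT ratio $1+2/e$ for $k$-Median [6] therefore carries over. They extended this to Colorful $k$-Median, where each color has its own outlier budget and $m$ is the sum of the budgets.

Their analysis uses a cost function, $\mathsf{wcost}$, in which a weighted point is discarded whole and counts as one outlier. A weighted point is a group of clients sharing a location. This suggests the following question.

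> *Are outliers still free if the clients that must be discarded together lie in different places?*

The question also arises in applications, where the unreliable object is often a sensor, a contributor or a recording session. We call such a group of clients a *batch*. As in [1], batches may have colors, with a budget for each color. We write $m$ for the sum of the budgets and $\mu$ for the largest one. An algorithm has *slack* $\alpha$ if it may multiply each budget by $1+\alpha$, rounding up, while being compared with the optimum for the original budgets.

**Our Results.** Batch outliers are free when there are few of them. Otherwise they have a price, which we compute exactly. We state the results here for $k$-Median; the proofs cover $z$-th powers of distances for every fixed positive integer $z$. Ratios are up to an additive $\epsilon$, and optimality assumes randomized Gap-ETH.

- **Arbitrary budgets, parameter $k$.** Without slack, no finite ratio is achievable (Proposition 2). With slack $\alpha>0$, the optimal ratio is
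$$\rho(\alpha)=\max_{0<s\le1}\Big(1-\alpha\,\frac{1-s}{s}\Big)\big(1+2e^{-s}\big).$$
The algorithm allows any number of colors, and the lower bound needs only one (Corollary 1 and Theorem 2). The ratio tends to $3$ as $\alpha\to0$, is about $2$ at $\alpha=0.1$, and reaches $1+2/e$ exactly at $\alpha=2/(e+2)\approx0.424$.
- **No slack, parameters $k$ and $\mu$.** The optimal ratio is $1+2e^{-1/(\mu+1)}$ for every $\mu$ (Corollary 1 and Theorem 2). For $\mu=1$ this is about $2.213$. Even batches of two points force a ratio of $1.849>1+2/e$.
- **Weighted points.** If each batch occupies one location, the optimal ratio is $1+2/e$ in both regimes. For Colorful $k$-Median the running time is $(k(\mu+1)/\epsilon)^{O(k)}n^{O(1)}$, with no slack and any number of colors (Theorem 3). The exponent $O(k)$ is optimal.
- **Parameters $k$ and $m$.** The approximation-preserving reduction of [1] has an analogue for batches, using $(m+1)\cdot O(k/\epsilon)^m$ outlier-free instances (Theorem 4).

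**Our Techniques.** Following Cohen-Addad et al. [6], we first enclose each optimal center in a small ball. They find such balls by enumerating over a coreset, but the coreset of [1] grows with $m$. We instead sample batches in proportion to a capped estimate of their cost. A first phase shrinks the balls by very large factors. It may need a number of lucky guesses logarithmic in $n$, but all of them succeed with inverse polynomial probability. A second phase fixes the final radii in $k$ rounds.

We then round a linear program. A batch served to extent $s$ sees only $s$ units of open facilities, and so loses a factor $1+2e^{-s}$. We discard the batches with the largest expected cost after rounding. The convexity of $s/(1+2e^{-s})$ shows that the worst case has all competing batches served to the same extent, and this yields both formulas.

The lower bound realizes this worst case. We modify Feige's coverage gadget [9] so that a hash of a Label Cover label decides which batches the label may cover. Consistent labels concentrate on the same batches, while inconsistent labels spread over all of them.

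**Related Work.** Jaiswal and Kumar [13] and Dabas, Gupta and Inamdar [7] extended the reduction of [1] to constrained clustering. For $\ell$ colors, [13] uses $((k+m)\ell/\epsilon)^{O(m)}$ outlier-free instances. The ratio $1+2/e$ was recently obtained under matroid constraints, again with $m$ as a parameter [20]. For uncolored point outliers, [10] gives ratio $3+\epsilon$ in time $((k+m)/\epsilon)^{O(k)}n^{O(1)}$ by distance sampling, a technique that our sampling also builds on. Without outliers, a recent preprint obtains $1+2/e+\epsilon$ in polynomial time [17].

Polynomial-time algorithms for Colorful $k$-Median that use extra centers or extra outliers appear in [11, 8]. The case in which one point of each color must be served was studied as *sets clustering* [14]. Discarding whole sets has been considered for $k$-Center, with multicriteria guarantees [19], and untrusted batches are a standard model in learning [18]. We know of no earlier results on batch outliers for $k$-Median or $k$-Means.

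The function $1+2e^{-s}$ is familiar from facility location [5, 12], and Lemma 4 is an estimate of the kind used there. Our lower bounds start from Manurangsi's Label Cover theorem [16].

## 2 Preliminaries

**Basic notions.** Fix a positive integer $z$; hidden constants may depend on it. The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means. Put
$$\kappa=3^z,\qquad \beta(s)=1+(\kappa-1)e^{-s}.$$
Let $n$ be the number of clients plus the number of facilities. Different clients may share a location. For $h:X\to\mathbb R_{\ge0}$ and $S\subseteq X$, write $h(S)=\sum_{p\in S}h(p)$.

As in [1], $\mathsf{sum}_{\sim a}(T)$ is the sum of a multiset $T$ of nonnegative numbers after deleting its $a$ largest elements. It is zero if $|T|\le a$. As a minimum over all ways to delete at most $a$ elements, it is monotone and concave in the elements. Moreover,
$$\mathsf{sum}_{\sim a}(T)=\int_0^\infty\big(|\{x\in T:x>\theta\}|-a\big)_+\,d\theta. \tag{1}$$

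**Clustering with batch outliers.** The clients are partitioned into nonempty batches, and the batches into colors $\mathcal G_1,\dots,\mathcal G_\ell$. For a vector $\mathbf a$ of nonnegative integers, define
$$\mathsf{cost}_{\mathbf a}(h)=\sum_{t=1}^{\ell}\mathsf{sum}_{\sim a_t}\{h(G):G\in\mathcal G_t\}.$$
For $C\subseteq F$, we write $\mathsf{cost}_{\mathbf a}(C)$ when $h(p)=d(p,C)^z$. The input includes budgets $\mathbf m=(m_1,\dots,m_\ell)$, and
$$\mathsf{OPT}=\min_{C\subseteq F,\ 1\le|C|\le k}\mathsf{cost}_{\mathbf m}(C).$$
Thus $m=\sum_t m_t$ and $\mu=\max_t m_t$. Colorful $k$-Median is the case where $z=1$ and every batch is a single client.

**The threshold function.** For $\alpha>0$, let
$$\rho(\alpha)=\max_{0<s\le1}\Big(1-\alpha\,\frac{1-s}{s}\Big)\beta(s).$$

**Observation 1.** *The function $\rho$ is continuous and tends to $\kappa$ as $\alpha\to0$. Also $\rho(\alpha)\ge\beta(1)$, with equality if and only if $\alpha\ge\alpha^*:=(\kappa-1)/(e+\kappa-1)$.*

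*Proof.* As a bounded supremum of affine functions, $\rho$ is convex on $(0,\infty)$ and hence continuous. The limit follows from $\sup_s\beta(s)=\kappa$, and $s=1$ gives $\rho(\alpha)\ge\beta(1)$.

Put $y=(1-s)/s$. Since $e^{1-s}\le1/s=1+y$, we have $\beta(s)\le\beta(1)(1+\alpha^*y)$. If $\alpha\ge\alpha^*$, then $(1-\alpha y)_+(1+\alpha^*y)\le1$, so equality holds. If $\alpha<\alpha^*$, the expansion $\beta(s)=\beta(1)(1+\alpha^*y+O(y^2))$ shows that a small $y>0$ gives a value above $\beta(1)$. ∎

## 3 Clustering with Batch Outliers

Both algorithms for general batches come from one theorem. For integers $0\le a\le a'$, define
$$\gamma(a,a')=\sup_{j\in\mathbb Z,\ j>a'}\ \frac{j-a'}{j-a}\,\beta\Big(1-\frac aj\Big)\ \le\ \kappa .$$

**Theorem 1.** *Let $\mathbf m\le\mathbf a\le\mathbf a'$ be budget vectors and let $\gamma=\max_t\gamma(a_t,a'_t)$. Let $\lambda$ be an integer with $a_t+1\le\lambda(a_t+1-m_t)$ for all $t$. For $0<\epsilon\le1/4$, there is a randomized algorithm with running time $(2k\lambda)^{O(k^2)}\epsilon^{-O(k)}n^{O(1)}$ that, with high probability, finds a set $C$ of at most $k$ centers with*
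$$\mathsf{cost}_{\mathbf a'}(C)\le(\gamma+\epsilon)\,\mathsf{OPT}.$$

**Corollary 1.** *Clustering with batch outliers has the following approximation algorithms, for any number of colors.*

1. *Without slack: ratio $\beta(1/(\mu+1))+\epsilon$ in time $(2k(\mu+1))^{O(k^2)}\epsilon^{-O(k)}n^{O(1)}$.*
2. *With slack $\alpha$, for fixed $\alpha,\epsilon>0$ and arbitrary budgets: ratio $\rho(\alpha)+\epsilon$ in time $2^{O(k^2\log k)}n^{O(1)}$.*

*Proof.* For the first part, take $\mathbf a=\mathbf a'=\mathbf m$ and $\lambda=\mu+1$. Since $\beta$ is decreasing, $\gamma(m_t,m_t)=\beta(1/(m_t+1))\le\beta(1/(\mu+1))$.

For the second, choose $\eta\in(0,\alpha)$ so small that $\alpha'=(1+\alpha)/(1+\eta)-1$ satisfies $\rho(\alpha')\le\rho(\alpha)+\epsilon/2$. Take $a_t=\lfloor(1+\eta)m_t\rfloor$ and $a'_t=\lceil(1+\alpha)m_t\rceil$. Then $\lambda=\lceil1+1/\eta\rceil$ is admissible, and $a'_t\ge(1+\alpha')a_t$. For $j>a'_t$ and $s=1-a_t/j$, this gives
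$$\frac{j-a'_t}{j-a_t}\le1-\alpha'\,\frac{1-s}{s}.$$
Hence $\gamma\le\rho(\alpha')$, and we apply Theorem 1 with $\epsilon/2$. ∎

We now prove Theorem 1. We describe a *trial* that runs in time polynomial in the input size and $1/\epsilon$. It receives a positive number $B\ge\mathsf{OPT}$, and succeeds if it returns $C$ with
$$\mathsf{cost}_{\mathbf a'}(C)\le(1+\epsilon)\gamma\,(\mathsf{OPT}+\epsilon B). \tag{2}$$
Set
$$\delta=\frac{\epsilon}{8zk},\qquad r_{\min}=\frac{\delta B^{1/z}}{n},\qquad r_{\max}=6B^{1/z}.$$
Within the trial we replace $d$ by the metric $\min(d,r_{\max})$, which increases no cost. The right side of (2) is less than $2\kappa B\le r_{\max}^z$. So a solution satisfying (2) in the new metric uses no truncated distance, and satisfies (2) in the original metric too.

Fix optimal centers $C^*=\{c_1^*,\dots,c_k^*\}$, with repetitions if necessary. For each $j\in[k]$, the trial holds a ball $(p_j,r_j)$, given by a client and a radius. The ball is *valid* if $d(p_j,c_j^*)\le r_j$. Initially $p_j$ is arbitrary and $r_j=r_{\max}$, so all balls are valid. Define
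$$u(p)=\min\big\{(d(p,p')+r')^z:\ (p',r')\text{ is a current or earlier ball}\big\}.$$
Let $\theta_t$ be the $(a_t+1)$-th largest value of $u(G)$ over $G\in\mathcal G_t$, or zero if there is no such value. Put
$$W_G=\min(u(G),\theta_t)\quad(G\in\mathcal G_t),\qquad W=\sum_GW_G.$$
These quantities are updated whenever a ball changes, and they never increase.

For a positive function $v$ on $X$, the procedure $\mathsf{Sample}(v)$ picks a batch $G$ with probability $W_G/W$. It then returns $p\in G$ with probability $v(p)/v(G)$. The trial aborts if it calls this procedure when $W=0$.

### 3.1 Enclosing the Optimal Centers

Let $Q=(2k\lambda)^k$ and $K=4\lambda(4Q)^z$.

**Phase 1.** While $W>KB$, draw $p=\mathsf{Sample}(u)$ and a uniform $j\in[k]$, and replace the $j$-th ball by $(p,r_j/Q)$. Abort if a radius falls below $r_{\min}$.

**Lemma 1.** *With probability at least $\delta/(6n)$, Phase 1 ends without aborting, and all balls held during it are valid.*

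*Proof.* Let $H_0(p)=\max(d(p,C^*),r_{\min})^z$, and let $\mathcal G^*$ be the set of batches kept by the optimum. Then
$$\sum_{G\in\mathcal G^*}H_0(G)\le\mathsf{OPT}+\delta B\le2B. \tag{3}$$
Consider an iteration before which all balls were valid, and let
$$N=\{p:(4Q)^zH_0(p)\le u(p)\}.$$
In color $t$, the weights $W_G$ sum to at least $(a_t+1)\theta_t$, and the batches outside $\mathcal G^*$ contribute at most $m_t\theta_t$. Hence $\mathcal G^*$ has weight at least $W/\lambda$. Using $W_G\le u(G)$ and (3), we get
$$\Pr[p\in N]\ \ge\ \sum_{G\in\mathcal G^*}\frac{W_G}{W}\Big(1-\frac{u(G\setminus N)}{u(G)}\Big)\ \ge\ \frac1\lambda-\frac{2B(4Q)^z}{W}\ \ge\ \frac1{2\lambda}.$$

Suppose that $p\in N$ and that $c_j^*$ is an optimal center nearest to $p$. Then $x=u(p)^{1/z}$ satisfies
$$x\le d(p,p_j)+r_j\le d(p,c_j^*)+2r_j\le \frac{x}{4Q}+2r_j.$$
Thus $x\le4r_j$, and $\max(d(p,c_j^*),r_{\min})\le x/(4Q)\le r_j/Q$. So with probability at least $1/(2k\lambda)$, the iteration produces a valid ball of radius at least $r_{\min}$.

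There can be at most $k\log_Q(r_{\max}/r_{\min})$ such iterations. The probability that every iteration is of this kind is therefore at least
$$(2k\lambda)^{-k\log_Q(r_{\max}/r_{\min})}=\frac{r_{\min}}{r_{\max}}=\frac{\delta}{6n}.\qquad∎$$

Once $W$ is bounded, sampling can find a set of clients that is responsible for a noticeable change in cost.

**Lemma 2.** *Let $0\le h\le h'\le u$, $v>0$ and $N\subseteq X$. Suppose that $h'\le v$ on $N$, and that $h'=h$ and $v\le\kappa h$ outside $N$. If $\Delta=\mathsf{cost}_{\mathbf a}(h')-\mathsf{cost}_{\mathbf a}(h)$ is positive, then $W>0$ and*
$$\Pr[\mathsf{Sample}(v)\in N]\ge\frac{\Delta}{(1+\kappa)W}.$$

*Proof.* At most $a_t$ batches of color $t$ have $u(G)>\theta_t$. Hence capping the batch costs of that color at $\theta_t$ changes neither $\mathsf{cost}_{\mathbf a}(h)$ nor $\mathsf{cost}_{\mathbf a}(h')$. For $G\in\mathcal G_t$, put
$$\Delta_G=\min(h'(G),\theta_t)-\min(h(G),\theta_t)\in[0,W_G].$$
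Discarding for $h'$ the batches that are discarded for $h$ shows that
$$\Delta\le\sum_G\Delta_G. \tag{4}$$
In particular $W>0$.

If $\Delta_G>0$, then $h(G)<\theta_t$, so $h(G)\le W_G$ and $v(G\setminus N)\le\kappa W_G$. Also $v(G\cap N)\ge h'(G)-h(G)\ge\Delta_G$. Conditioned on picking $G$, the sample therefore lies in $N$ with probability at least
$$\frac{\Delta_G}{\Delta_G+\kappa W_G}\ge\frac{\Delta_G}{(1+\kappa)W_G}.$$
Multiply by $W_G/W$, sum over $G$, and apply (4). ∎

Let $\mathcal R$ be the set of radii $r_{\min}(1+\delta)^i\le r_{\max}$, for integers $i\ge0$.

**Phase 2.** Initially every index is *unsettled*. Perform the following round $k$ times.

1. Pick a uniformly random unsettled index $j$.
2. With probability $1/2$, keep its ball. Otherwise pick a uniform $r\in\mathcal R$, draw $p=\mathsf{Sample}(\min(u,r^z))$, and replace its ball by $(p,r)$.
3. Declare $j$ settled.

**Lemma 3.** *With probability at least $(2k\lambda)^{-O(k^2)}\epsilon^{O(k)}n^{-2}$, the two phases end with valid balls such that*
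$$H(p)=\min_{j\in[k]}\max(d(p,c_j^*),r_j)^z\quad\text{satisfies}\quad\mathsf{cost}_{\mathbf a}(H)\le\mathsf{OPT}+\epsilon B. \tag{5}$$

*Proof.* Condition on the event of Lemma 1. During Phase 2, let $H^r$ be defined like $H$ in (5), but with $r$ in place of $r_j$ for every unsettled $j$. Write $h=H^{r_{\min}}$. Initially $h=H_0$, and at the end $h=H$. The function $H^r$ is nondecreasing in $r$, and $H^{(1+\delta)r}\le(1+\delta)^zH^r$.

At the start of a round, put
$$Z=(1+\delta)^z\big(\mathsf{cost}_{\mathbf a}(h)+\delta B\big).$$
Call the round *good* if the balls remain valid, no radius increases, and the new value of $\mathsf{cost}_{\mathbf a}(h)$ is at most $Z$. Assume that all earlier rounds were good. Let $\bar r\ge r_{\min}$ be the smallest radius of an unsettled ball.

*Case 1: $\mathsf{cost}_{\mathbf a}(H^{\bar r})\le Z$.* With probability at least $1/(2k)$, we pick an index of radius $\bar r$ and keep its ball. The new $h$ is then at most $H^{\bar r}$, so the round is good.

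*Case 2: $\mathsf{cost}_{\mathbf a}(H^{\bar r})>Z$.* The largest $r\in\mathcal R$ with $r\le\bar r$ satisfies
$$\mathsf{cost}_{\mathbf a}(H^r)>\mathsf{cost}_{\mathbf a}(h)+\delta B.$$
Take the smallest $r\in\mathcal R$ satisfying this inequality. Then $r_{\min}<r\le\bar r$, and minimality gives $\mathsf{cost}_{\mathbf a}(H^r)\le Z$.

Let $N$ be the set of clients within distance $r$ of some $c_j^*$ with $j$ unsettled. We check the hypotheses of Lemma 2 for $h'=H^r$ and $v=\min(u,r^z)$.

- Every ball $(p',r')$ held so far for an index $j$ is valid, and $r'$ is at least the radius used for $j$ in $H^r$. Hence $H^r(p)\le(d(p,p')+r')^z$, and so $H^r\le u$.
- On $N$ we have $H^r\le r^z$, and hence $H^r\le v$. Outside $N$ we have $H^r=h$.
- Let $p\notin N$, and let $j$ attain the minimum defining $h(p)$. If $j$ is unsettled, then $h(p)\ge r^z\ge v(p)$. If $j$ is settled, then $v(p)\le u(p)\le(d(p,c_j^*)+2r_j)^z\le\kappa h(p)$.

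Since $W\le KB$, the sample lies in $N$ with probability at least $\delta/((1+\kappa)K)$. If in addition the chosen index $j$ has $d(p,c_j^*)\le r$, then the new ball is valid and the new $h$ is at most $H^r$. The round is then good.

In either case, the round is good with probability at least
$$\frac{1}{2k|\mathcal R|}\cdot\frac{\delta}{(1+\kappa)K}.$$
We have $|\mathcal R|=O(\delta^{-1}\log(n/\delta))$ and $(\ln n)^k\le k!\,n$. Together with Lemma 1, this gives the stated probability that all $k$ rounds are good. In that event, (3) yields
$$\mathsf{cost}_{\mathbf a}(H)\le(1+\delta)^{zk}\big(\mathsf{OPT}+(k+1)\delta B\big)\le\mathsf{OPT}+\epsilon B.\qquad∎$$

### 3.2 Choosing the Centers and the Outliers

Assume the event of Lemma 3. Let
$$E_j=\{(j,f):f\in F,\ d(p_j,f)\le r_j\},\qquad E=\bigcup_jE_j.$$
Each $E_j$ is nonempty under this event; a trial that meets an empty $E_j$ aborts. For $i=(j,f)\in E$, put $\hat c(p,i)=\max(d(p,f),r_j)^z$. We solve the following linear program.
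$$
\begin{aligned}
\text{minimize}\quad&\sum_{p\in X}\sum_{i\in E}\hat c(p,i)\,x_{p,i}\\
\text{subject to}\quad&\sum_{i\in E_j}y_i=1&&\text{for each }j,\\
&\sum_{i\in E}x_{p,i}=s_G&&\text{for each batch }G\text{ and }p\in G,\\
&\sum_{G\in\mathcal G_t}(1-s_G)\le a_t&&\text{for each }t,\\
&0\le x_{p,i}\le y_i,\quad 0\le s_G\le1.
\end{aligned}
$$
The elements $(j,c_j^*)$ give an integral solution of value $\mathsf{cost}_{\mathbf a}(H)$. So the optimal value is at most $\mathsf{OPT}+\epsilon B$.

Given an optimal solution, draw one element from each $E_j$, independently and according to $y$. Let $C$ be the set of facilities drawn. Write $V_p=\sum_i\hat c(p,i)x_{p,i}$ and $\phi(s)=s/\beta(s)$.

**Lemma 4.** *For every batch $G$ and every $p\in G$, we have $\phi(s_G)\,\mathbb E[d(p,C)^z]\le V_p$.*

*Proof.* We may assume $s=s_G>0$. Let $c_0=\min_i\hat c(p,i)\le V_p/s$. Each ball contains a center of $C$, so $d(p,C)\le d(p,f)+2r_j$ for every $(j,f)\in E$. Thus $d(p,C)^z\le\kappa c_0$ always.

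For $\theta\ge0$, let $q(\theta)=s^{-1}\sum_{i:\hat c(p,i)>\theta}x_{p,i}$. The elements with $\hat c(p,i)\le\theta$ have total $y$-value at least $s(1-q(\theta))$. By independence and the convexity of the exponential,
$$\Pr[d(p,C)^z>\theta]\le e^{-s(1-q(\theta))}\le e^{-s}+(1-e^{-s})q(\theta).$$
Integrating over $[0,\kappa c_0]$ and using $\int_0^\infty q=V_p/s$, we obtain
$$\mathbb E[d(p,C)^z]\le e^{-s}\kappa c_0+(1-e^{-s})\frac{V_p}{s}\le\beta(s)\frac{V_p}{s}.\qquad∎$$

**Lemma 5.** $\mathbb E[\mathsf{cost}_{\mathbf a'}(C)]\le\gamma\sum_pV_p$.

*Proof.* The function $g=1/\beta$ takes values in $(0,1)$ and satisfies $g'=g(1-g)$. Therefore $\phi(s)=sg(s)$ is increasing. It is also convex on $[0,1]$, because
$$\phi''(s)=g'(s)\big(2+s(1-2g(s))\big)>0.$$

Fix a color $t$ and a set $T\subseteq\mathcal G_t$ of $j>a'_t$ batches. The budget constraint gives $\sum_{G\in T}s_G\ge j-a_t$. By Jensen's inequality,
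$$\sum_{G\in T}\phi(s_G)\ge j\,\phi\Big(1-\frac{a_t}{j}\Big)=\frac{j-a_t}{\beta(1-a_t/j)}\ge\frac{j-a'_t}{\gamma}.$$
Hence $(|T|-a'_t)_+\le\gamma\sum_{G\in T}\phi(s_G)$ for every $T\subseteq\mathcal G_t$.

Let $D_G=\sum_{p\in G}\mathbb E[d(p,C)^z]$ and $T_\theta=\{G\in\mathcal G_t:D_G>\theta\}$. By concavity, the expected cost of color $t$ is at most $\mathsf{sum}_{\sim a'_t}\{D_G:G\in\mathcal G_t\}$. By (1), this equals
$$\int_0^\infty(|T_\theta|-a'_t)_+\,d\theta\ \le\ \gamma\int_0^\infty\sum_{G\in T_\theta}\phi(s_G)\,d\theta\ =\ \gamma\sum_{G\in\mathcal G_t}\phi(s_G)D_G.$$
Apply Lemma 4 and sum over the colors. ∎

*Proof of Theorem 1.* Given the event of Lemma 3, Lemma 5 and Markov's inequality show that (2) holds with probability at least $\epsilon/2$. Repeating the trial $(2k\lambda)^{O(k^2)}\epsilon^{-O(k)}n^{O(1)}$ times gives (2) with high probability.

If $\mathsf{OPT}>0$, it lies between $d(p,f)^z$ and $n\,d(p,f)^z$ for some client $p$ and facility $f$. So a list of $O(n^2\log n)$ values contains some $B\in[\mathsf{OPT},2^z\mathsf{OPT}]$. We add to the list a value $B$ for which $2\kappa B$ is below every positive $d(p,f)^z$. If $\mathsf{OPT}=0$, then (2) for this value forces cost zero. We try every value, return the cheapest solution found, and rescale $\epsilon$ by a constant. ∎

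## 4 Matching Lower Bounds

Let $M_{\mu,b}$ be the expected minimum of $\mu+1$ independent copies of $\frac1b\mathrm{Bin}(b,e^{-1/(\mu+1)})$.

**Theorem 2.** *Assume randomized Gap-ETH. Fix $\epsilon,\alpha>0$ and integers $\mu\ge0$, $b\ge1$. No algorithm with running time $f(k)n^{o(k)}$ achieves any of the following ratios:*

1. *$1+(\kappa-1)M_{\mu,b}-\epsilon$ without slack, when all budgets equal $\mu$ and all batches have $b$ clients;*
2. *$\beta(1/(\mu+1))-\epsilon$ without slack, when all budgets equal $\mu$;*
3. *$\rho(\alpha)-\epsilon$ with slack $\alpha$, when there is one color.*

For example, $M_{1,2}=2e^{-1}-2e^{-3/2}+e^{-2}>0.4248$, which gives the bound $1.849$ in the introduction.

A Label Cover instance has left vertices $U$, right vertices $V$, an alphabet $\Sigma_x$ for each vertex $x$, and a map $\pi_{u,v}:\Sigma_u\to\Sigma_v$ for each edge. A labeling $(\sigma_u)_{u\in U}$ *weakly agrees* on $v$ if two distinct neighbors $u,u'$ of $v$ have $\pi_{u,v}(\sigma_u)=\pi_{u',v}(\sigma_{u'})$. We use Theorem 9 of [16], for the constraint graph produced by its reduction (Definition 2 in Section 2.1 there).

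**Proposition 1** (Manurangsi [16]). *Assume randomized Gap-ETH, and fix an integer $L\ge2$ and a real $\zeta>0$. Consider instances of size $N$ with $|U|=k$ and $V=\binom UL$, in which each $v\in V$ is adjacent to its $L$ elements. No $f(k)N^{o(k)}$-time algorithm distinguishes the following cases.*

- *Yes: some labeling of $U\cup V$ has $\pi_{u,v}(\sigma_u)=\sigma_v$ on every edge.*
- *No: every labeling of $U$ weakly agrees on less than a $\zeta$ fraction of $V$.*

**The construction.** Fix integers $J>\nu\ge0$, $b\ge1$ and $q\ge2$, and a real $\xi\in(0,1)$. Put
$$s=1-\frac\nu J,\qquad w=\Big(1-\frac sq\Big)^q,\qquad L=Jbq,\qquad D=\Big\lceil\frac{3L}\xi\Big\rceil,\qquad\zeta=\frac{\xi}{3D^2}.$$
Take an instance from Proposition 1. We may assume $k\ge3L^2/\xi$, since instances with smaller $k$ can be solved by enumeration. Regard the right alphabets as subsets of $[N]$.

Let $\mathcal H$ be a $D$-wise independent family of $N^{O(1)}$ functions from $[N]$ to $\binom{[J]}{J-\nu}\times[q]$, with uniform values. To build it, write the constant size of the range as a product of primes. For each prime factor, take the polynomials of degree less than $D$ over the smallest field of that characteristic with at least $N$ elements, and compose them with a linear map onto the prime field. Then take the product of these families.

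The facilities are the pairs $(u,\sigma)$ with $u\in U$ and $\sigma\in\Sigma_u$, and $k$ of them may be opened. There is one *gadget* for each pair $(\vec u,g)$, where $g\in\mathcal H$ and
$$\vec u=(u_{i,x,y})_{i\in[J],\,x\in[b],\,y\in[q]}$$
is a tuple of $L$ distinct left vertices. Let $v\in V$ be the set of its entries. The gadget has $J$ batches, and its $i$-th batch consists of the clients $(i,x)$ for $x\in[b]$.

A facility $(u,\sigma)$ *covers* client $(i,x)$ of this gadget if $u\in v$ and
$$g(\pi_{u,v}(\sigma))=(S,y)\quad\text{with}\quad i\in S\ \text{ and }\ u=u_{i,x,y}.$$
A client is at distance $1$ from the facilities that cover it, and at distance $3$ from the others. Two distinct clients, or two distinct facilities, are at distance $2$. This is a metric. The number $\Gamma$ of gadgets satisfies $k\le\Gamma\le N^{O(1)}$.

**Observation 2.** *In the Yes case, there are $k$ facilities that completely cover $J-\nu$ batches of every gadget.*

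*Proof.* Open the facilities $(u,\sigma_u)$ of a satisfying labeling. In a gadget with $g(\sigma_v)=(S,y)$, each client $(i,x)$ with $i\in S$ is covered by the facility opened for $u_{i,x,y}$. ∎

**Lemma 6.** *In the No case, let $C$ be any set of at most $k$ facilities. Let $Y\subseteq[J]\times[b]$ be the set of clients left uncovered by $C$ in a uniformly random gadget. Let $Y_0\subseteq[J]\times[b]$ contain each element independently with probability $w$. Then every nondecreasing set function $\Phi$ with values in $[0,1]$ satisfies*
$$\mathbb E\,\Phi(Y)\ge\mathbb E\,\Phi(Y_0)-\xi.$$

*Proof.* Let $n_u$ be the number of facilities in $C$ with left vertex $u$. The average of $n_u$ over $U$ is at most $1$. Call $v$ *good* if $\sum_{u\in v}n_u\le D$, and facilities of $C$ with different left vertices in $v$ always have different projections to $v$.

By Markov's inequality, the first condition fails for at most an $L/D\le\xi/3$ fraction of $V$. For the second, label each $u$ with a uniformly random one of its $n_u$ opened labels, or arbitrarily if $n_u=0$. If $v$ satisfies the first condition but not the second, this labeling weakly agrees on $v$ with probability at least $1/D^2$. Such vertices therefore form at most a $\zeta D^2=\xi/3$ fraction of $V$. In a random gadget $v$ is uniform, so it is good with probability at least $1-2\xi/3$.

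Condition on a tuple $\vec u$ whose vertex $v$ is good. The facilities of $C$ have at most $D$ distinct projections to $v$, and each projection comes from a unique entry $u_{i,x,y}$. Within the gadget, that projection can cover only the client $(i,x)$, and does so with probability $s/q$ over $g$. These events are independent. So the clients are uncovered independently, and $(i,x)$ is uncovered with probability at least
$$w_{i,x}(\vec u)=(1-s/q)^{\sum_y n_{u_{i,x,y}}}.$$

For any tuple $\vec u$, let $Y'$ contain each $(i,x)$ independently with probability $w_{i,x}(\vec u)$. We have shown that $\mathbb E\,\Phi(Y)\ge\mathbb E\,\Phi(Y')-2\xi/3$.

Now draw the entries of $\vec u$ independently from $U$. This changes the distribution of $Y'$ by at most $L^2/k\le\xi/3$ in total variation. Different clients depend on different entries, so their memberships in $Y'$ become unconditionally independent. By Jensen's inequality, each has probability at least $(1-s/q)^q=w$. The lemma follows because $\Phi$ is nondecreasing. ∎

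*Proof of Theorem 2.* In each part we exhibit a gap between the Yes and No cases. An algorithm with a ratio below the gap would contradict Proposition 1. Note that $w\to e^{-s}$ as $q\to\infty$.

*Part 1.* Take $\nu=\mu$ and $J=\mu+1$, so that $s=1/(\mu+1)$. Give each gadget its own color, with budget $\mu$. In the Yes case, $\mathsf{OPT}\le b\Gamma$.

Let $\Phi(Y)$ be the smallest fraction of uncovered clients in a batch of the gadget. The gadget costs $b(1+(\kappa-1)\Phi(Y))$. By Lemma 6, every solution in the No case costs at least
$$b\Gamma\big(1+(\kappa-1)(\mathbb E\,\Phi(Y_0)-\xi)\big).$$
As $q\to\infty$, we have $\mathbb E\,\Phi(Y_0)\to M_{\mu,b}$. It remains to take $q$ large and $\xi$ small.

*Part 2.* Each variable in the definition of $M_{\mu,b}$ has variance at most $1/(4b)$. The expected largest deviation from the common mean is at most the square root of the sum of the variances. Hence
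$$M_{\mu,b}\ge e^{-1/(\mu+1)}-\sqrt{(\mu+1)/(4b)},$$
and we apply Part 1 with a large $b$.

*Part 3.* Choose $J$ and $\nu$ so that $s=1-\nu/J$ comes within $\epsilon/2$ of attaining the maximum that defines $\rho(\alpha)$. Give all $J\Gamma$ batches the same color, with budget $m=\nu\Gamma$. In the Yes case, $\mathsf{OPT}\le sJ\Gamma b$.

Let $\Phi(Y)$ be the fraction of the gadget's batches having at least $(w-\xi)b$ uncovered clients. For $b\ge\xi^{-3}$, Chebyshev's inequality gives $\mathbb E\,\Phi(Y_0)\ge1-\xi$. So in the No case, every set of $k$ centers leaves at least $(1-2\xi)J\Gamma$ batches with cost at least $b(1+(\kappa-1)(w-\xi))$ each.

Since $\Gamma\ge1/\xi$, the number of batches that the algorithm may discard is
$$\lceil(1+\alpha)m\rceil\le\big((1+\alpha)(1-s)+\xi\big)J\Gamma.$$
The gap is therefore at least
$$\frac{s-\alpha(1-s)-3\xi}{s}\,\big(1+(\kappa-1)(w-\xi)\big).$$
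This exceeds $\rho(\alpha)-\epsilon$ for large $q$ and small $\xi$. ∎

Without slack, neither $k$ nor $m$ alone is a sufficient parameter. The third reduction below is of a standard kind; see [2] for colorful $k$-Center.

**Proposition 2.** *Assume randomized ETH. Without slack, no finite ratio is achievable:*

1. *in time $f(k)n^{o(k)}$, with one color and batches of two clients;*
2. *in time $f(m)n^{o(m)}$, with one color;*
3. *in time $f(k)n^{o(k)}$, with batches of one client and any number of colors.*

*Proof.* Neither $j$-Clique nor $j$-Dominating Set has an $f(j)n^{o(j)}$-time algorithm [4]. Given a graph $(V,E)$ without isolated vertices, we use locations at pairwise distance $1$, with a facility at each. Any finite ratio decides whether $\mathsf{OPT}=0$.

1. The locations are the vertices. Each edge is a batch with one client at each endpoint. For $m=|E|-\binom k2$, the optimum is zero exactly when there is a $k$-clique.
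2. The locations are the edges. Each vertex is a batch with one client on each incident edge. For $k=|E|-\binom m2$, the optimum is zero exactly when discarding $m$ batches can empty $\binom m2$ locations, that is, when there is an $m$-clique.
3. The locations are the vertices. Each vertex gives a color with one client at each member of its closed neighborhood, and with its degree as the budget. The optimum is zero exactly when there is a dominating set of size at most $k$.

In the first two reductions, graphs with too few edges for these parameter values are decided directly. ∎

## 5 Extensions

### 5.1 Weighted Points and Colorful $k$-Median

The lower bounds of Theorem 2 rely on batches that occupy several locations. For weighted points, outliers remain free however many there are in total.

**Theorem 3.** *Suppose that the clients of each batch share a location. Then both parts of Corollary 1 hold with ratio $1+(\kappa-1)/e+\epsilon$. If every batch is a single client, this ratio is achievable without slack in time $(k(\mu+1)/\epsilon)^{O(k)}n^{O(1)}$.*

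The ratio is optimal already without outliers [6, 16]. Since $\mu\le n$, Proposition 2 shows that the factor $(\mu+1)^{O(k)}$ cannot be replaced by $f(k)(\mu+1)^{o(k)}$.

*Proof.* Choose $\mathbf a$ as in Corollary 1, and assume the event of Lemma 3. We replace the linear program by submodular maximization, as in [6]. Using the final balls, let
$$\hat u(p)=\min_j(d(p,p_j)+r_j)^z\le\kappa H(p).$$
For $A\subseteq E$, define
$$h_A(p)=\min\Big(\hat u(p),\ \min_{(j,f)\in A}d(p,f)^z\Big),\qquad\Psi(A)=\mathsf{cost}_{\mathbf a}(h_A).$$
If $A$ has one element in each $E_j$, then $\Psi(A)$ is the cost of its facilities under the budgets $\mathbf a$. In particular, $A^*=\{(j,c_j^*):j\in[k]\}$ has $\Psi(A^*)\le\mathsf{OPT}$. Also $\Psi(\emptyset)\le\kappa(\mathsf{OPT}+\epsilon B)$.

We claim that $\Psi(\emptyset)-\Psi(A)$ is monotone and submodular. Fix a color $t$ and a threshold $\theta$, and let $T=\{G\in\mathcal G_t:\hat u(G)>\theta\}$. Let $\mathrm{cov}(A)$ count the batches $G\in T$ for which some $(j,f)\in A$ has $\sum_{p\in G}d(p,f)^z\le\theta$. Since each batch occupies one location, exactly $|T|-\mathrm{cov}(A)$ batches of color $t$ have $h_A(G)>\theta$. By (1), the contribution of $(t,\theta)$ to $\Psi(\emptyset)-\Psi(A)$ is
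$$\min\big(\mathrm{cov}(A),\,(|T|-a_t)_+\big).$$
This is a truncated coverage function, which proves the claim.

A nonnegative monotone submodular function can be maximized over a matroid within a factor $1-1/e$ in expectation, in polynomial time [3]. Apply this to the partition matroid with parts $E_j$, and extend the result to a base $A$. Then
$$\mathbb E\,\Psi(A)\le\frac1e\Psi(\emptyset)+\Big(1-\frac1e\Big)\Psi(A^*)\le\beta(1)(\mathsf{OPT}+\epsilon B).$$
The first statement now follows as in the proof of Theorem 1.

For the second, let $\mathbf a=\mathbf m$ and skip Phase 1. In Phase 2, sample a client $p$ of color $t$ with probability proportional to
$$\omega(p)=\min(u(p),r^z,\theta_t).$$
In the proof of Lemma 3, only the bound on $\Pr[p\in N]$ in Case 2 changes. Inequality (4) gives $\omega(N)\ge\delta B$. Let $I$ be the set of clients kept in evaluating $\mathsf{cost}_{\mathbf m}(h)$. In each color with $\theta_t>0$, at least $m_t+1$ clients attain the largest value of $\omega$ in that color. Hence $\omega(X)\le(\mu+1)\omega(I)$.

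Outside $N$ we have $\omega\le\kappa h$. After good rounds we also have $\mathsf{cost}_{\mathbf m}(h)\le2B$. Thus $\omega(I)\le\omega(N)+2\kappa B$, and
$$\Pr[p\in N]\ge\frac{\omega(N)}{(\mu+1)(\omega(N)+2\kappa B)}\ge\frac{\delta}{(\mu+1)(1+2\kappa)}.$$
So all $k$ rounds are good with probability at least $(k(\mu+1)/\epsilon)^{-O(k)}/n$, which gives the running time. ∎

### 5.2 Few Discarded Batches

When the total budget $m$ is a parameter, the conclusion of [1] holds for arbitrary batches. The proof uses the sensitivity bound of Langberg and Schulman [15].

**Theorem 4.** *Suppose that the outlier-free problem has a $\tau$-approximation algorithm, for a constant $\tau$. Then with constant probability, a $(\tau+\epsilon)$-approximation for batch outliers can be found without slack, using $(m+1)\cdot O(k/\epsilon)^m$ calls to it. Each call is on a subset of the clients, in the same metric, and needs polynomial additional time.*

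*Proof.* Write $c(S,C)=\sum_{p\in S}d(p,C)^z$. A run starts with $X'=X$ and repeats the following step up to $m+1$ times. Compute a $\tau$-approximation $A$ for $X'$, record it, and stop if $c(X',A)=0$. Otherwise let $X'_p$ be the cluster containing $p$, and set
$$\sigma(p)=\frac{d(p,A)^z}{c(X',A)}+\frac1{|X'_p|}.$$
Draw $p\in X'$ in proportion to $\sigma$, and delete its whole batch from $X'$. Note that $\sigma(X')\le k+1$.

Let $a\in A$ be the center serving $p$. Averaging the triangle inequality over $X'_p$ gives
$$d(a,C^*)^z\le\frac{2^z\big(c(X',A)+c(X',C^*)\big)}{|X'_p|}.$$
We also have $d(p,C^*)^z\le2^z(d(p,a)^z+d(a,C^*)^z)$ and $c(X',A)\le\tau\,c(X',C^*)$. Together these give
$$d(p,C^*)^z\le4^z(\tau+1)\,\sigma(p)\,c(X',C^*). \tag{6}$$

Suppose that every batch deleted so far is discarded by the optimum. Let $Y\subseteq X'$ consist of the remaining optimal outliers. If $c(Y,C^*)\le\epsilon\,c(X',C^*)$, then
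$$\mathsf{cost}_{\mathbf m}(A)\le c(X',A)\le\frac{\tau}{1-\epsilon}\,\mathsf{OPT}.$$
The same bound holds if the run stops because $c(X',A)=0$. In the remaining case, (6) shows that the next sample lies in $Y$ with probability $\Omega(\epsilon/k)$.

After at most $m$ such deletions, $Y$ is empty. So a run records a solution within the bound with probability $(\Omega(\epsilon/k))^m$. We make $O(k/\epsilon)^m$ runs, return the recorded solution of least $\mathsf{cost}_{\mathbf m}$, and rescale $\epsilon$. ∎

The outlier-free problem is solvable in polynomial time on the metrics of Proposition 2. Its second part therefore rules out any such reduction running in time $f(m)k^{o(m)}n^{O(1)}$.

## 6 Concluding Remarks

In the regimes studied here, outliers leave the optimal FPT ratio unchanged if their total number is a parameter, or if each discarded object occupies one location. When both conditions fail, the ratio rises to $\rho(\alpha)$ with slack $\alpha$, and to $\beta(1/(\mu+1))$ with exact budgets of at most $\mu$.

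Two questions remain. First, the lower bound $1+(\kappa-1)M_{\mu,b}$ for batches of size $b$ is tight for $b=1$ and as $b\to\infty$, and we do not know whether it is tight in between. Second, our running time for general batches has exponent $O(k^2)$, and it would be interesting to reduce this to the $O(k)$ that we obtain for single clients.

## References

[1] A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: optimal approximation for clustering with outliers. arXiv:2212.00696, 2022.

[2] G. Anegg, H. Angelidakis, A. Kurpisz, R. Zenklusen. A technique for obtaining true approximations for $k$-center with covering constraints. IPCO 2020.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.

[4] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72(8), 2006.

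[5] F. Chudak, D. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.* 33(1), 2003.

[6] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019. arXiv:1904.12334.

[7] R. Dabas, N. Gupta, T. Inamdar. FPT approximations for capacitated/fair clustering with outliers. arXiv:2305.01471, 2023.

[8] R. Dabas, S. Khuller, E. Rivkin. Facility location and $k$-median with fair outliers. arXiv:2508.02572, 2025.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4), 1998.

[10] D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773, 2020.

[11] A. Gupta, B. Moseley, R. Zhou. Structural iterative rounding for generalized $k$-median problems. arXiv:2009.00808, 2020.

[12] K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC 2002.

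[13] R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. arXiv:2305.00175, 2023.

[14] I. Jubran, M. Tukan, A. Maalouf, D. Feldman. Sets clustering. ICML 2020.

[15] M. Langberg, L. Schulman. Universal $\epsilon$-approximators for integrals. SODA 2010.

[16] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). SODA 2020. arXiv:1910.11850.

[17] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[18] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.

[19] V. Surianarayanan, N. Kumar, S. Sintos. Clustering with set outliers and applications in relational clustering. Preprint, 2025.

[20] A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.
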